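\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\title{Controlling the number of significant effects:\\ a short proof from the true nulls alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple testing procedure controls the number of significant effects (NSE) if, with probability at least $1-\alpha$, it makes no more rejections than there are non-true nulls with p-value below a threshold $\gamma$. De U\~na-\'Alvarez (2023) proved asymptotic NSE control for two plug-in rules, based on the estimators of Storey and of Dalmasso et al. We give one short proof for both. The non-true nulls can only enlarge the estimator and its variance term, so they may be discarded. What remains is a centred sum over the true nulls, to which the classical Central Limit Theorem applies. No bias has to be computed, and the resulting bound is uniform in the alternative distribution. The same step validates the rules with estimated variances, whatever the joint behaviour of the non-null p-values.
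\end{abstract}

\noindent\textit{Key words:} Asymptotic theory; Dirac-uniform configuration; Plug-in rules; Proportion of true nulls; Type I error

\section{Introduction}

Suppose that $m$ null hypotheses are tested through p-values $p_1,\ldots,p_m$, and that attention is restricted to the p-values below a threshold $\gamma$. Some of these come from true nulls, and one would like to know how many do not. The false discovery rate (FDR) of Benjamini and Hochberg (1995) addresses this question on average. A confidence statement is provided by the NSE criterion of de U\~na-\'Alvarez (2023), which grew out of the SGoF method of Carvajal-Rodr\'iguez et al. (2009); see Genovese and Wasserman (2004) for earlier asymptotic confidence bounds on false discoveries.

The main result of de U\~na-\'Alvarez (2023), Propositions 2 and 3 in that paper, is that NSE control holds asymptotically when the proportion of true nulls is estimated as in Storey (2002) or in Dalmasso et al. (2005), provided that a suitable variance term is used. We know of no proof other than the original one. It treats each estimator in turn, through a statistic that is not centred and whose law depends on the alternative. The first two moments of this statistic are computed, the Central Limit Theorem (CLT) is applied after recentring, and the resulting drift of order $m^{1/2}$ is shown to have the favourable sign.

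In this note we remove the non-true nulls before any probability is computed. A single inequality, valid for every sample, reduces both results to the CLT for a centred sum that does not involve the alternative. The original proof is not long, so the saving is modest in absolute terms. Still, the bias calculation, the recentring, the drift and the separate treatment of the two estimators all disappear, and the conclusion is stronger.

Discarding the non-true nulls is a known device. It is the idea behind the Dirac-uniform configurations of FDR theory (Finner et al., 2009; Blanchard and Roquain, 2009). Closest to our use are Hemerik et al. (2024), who apply it to Storey's count to get a 50\% confidence bound at a fixed threshold, and Ebadi et al. (2023), who use it for prediction bands. Estimators built from sums of transformed p-values appear in Dalmasso et al. (2005) and in Meah and D\"ohler (2023). Our contribution is to observe that the variance terms of the NSE rules can also be reduced to their null part, so that the device proves the whole result.

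Section 2 contains the model and the statements, Section 3 two numerical checks, and Section 4 some closing comments. The Appendix gives the proofs.

\section{Methods and results}

\subsection{NSE control}

We work in the model of de U\~na-\'Alvarez (2023). Write $H_{0i}=0$ if the $i$th null is true and $H_{0i}=1$ if it is not. The pairs $(p_i,H_{0i})$ are independent and identically distributed (iid), with $P(H_{0i}=0)=\pi_0$. The p-value is uniform on $[0,1]$ given $H_{0i}=0$, and has an arbitrary distribution function $F^{(1)}$ given $H_{0i}=1$. Its marginal distribution function is thus $F(x)=\pi_0x+(1-\pi_0)F^{(1)}(x)$. For a fixed $\gamma\in(0,1)$ put
\[
F_m(\gamma)=\frac1m\sum_{i=1}^m I(p_i\le\gamma),\qquad
F_m^1(\gamma)=\frac1m\sum_{i=1}^m H_{0i}I(p_i\le\gamma).
\]

\noindent\textbf{Definition 1 (de U\~na-\'Alvarez, 2023).} \textit{A rule $N$ controls the NSE at level $\alpha$ as $m\to\infty$ if (a) $N\le mF_m(\gamma)$ almost surely, and (b) $\liminf_{m\to\infty}P(N\le mF_m^1(\gamma))\ge1-\alpha$.}
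\medskip

The probability in (b) is called the coverage. The procedure attached to $N$ rejects the nulls with the $\max(0,\lfloor N\rfloor)$ smallest p-values. This rounding preserves (a) and (b), since $mF_m(\gamma)$ and $mF_m^1(\gamma)$ are nonnegative integers.

Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal. If $\pi_0$ is known, the rule
\[
mF_m(\gamma)-m\gamma\pi_0-z_\alpha\big(m\gamma\pi_0(1-\gamma\pi_0)\big)^{1/2}
\]
satisfies (b) by the de Moivre--Laplace theorem, because $mF_m(\gamma)-mF_m^1(\gamma)$ is binomial $B(m,\gamma\pi_0)$. This is Proposition 1 of the cited paper. We turn to the rules that estimate $\pi_0$.

\subsection{NSE controlling procedures: plug-in rules}

Let $g$ be a square integrable probability density on $[0,1]$, with distribution function $G$. Define
\begin{equation}
\hat\pi_0=\frac1m\sum_{i=1}^m g(p_i),\qquad
N_g^\alpha(\gamma)=mF_m(\gamma)-m\gamma\hat\pi_0-z_\alpha(m\sigma_g^2)^{1/2},
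\label{eq:rule}
\end{equation}
where
\begin{equation}
\sigma_g^2=\gamma\pi_0+\gamma^2\int g^2\,dF-2\gamma\pi_0G(\gamma)-\gamma^2\Big(\pi_0-\int g\,dF\Big)^2 .
\label{eq:sigma}
\end{equation}
For (\ref{eq:sigma}) to be a real number we assume $\int g^2\,dF<\infty$.

The two rules of de U\~na-\'Alvarez (2023) are special cases. Storey's estimator, with $0\le\lambda<1$, has $g(x)=I(x>\lambda)/(1-\lambda)$ and $G(\gamma)=I(\lambda<\gamma)(\gamma-\lambda)/(1-\lambda)$. Then (\ref{eq:rule}) is the rule $N_S^\alpha(\gamma)$, with
\[
\sigma_S^2=\gamma\pi_0+\frac{\gamma^2(1-F(\lambda))}{(1-\lambda)^2}
-\frac{2\gamma\pi_0I(\lambda<\gamma)(\gamma-\lambda)}{1-\lambda}
-\gamma^2\Big(\pi_0-\frac{1-F(\lambda)}{1-\lambda}\Big)^2 .
\]
The estimator of Dalmasso et al. has $g(x)=-\log(1-x)$ and $G(\gamma)=(1-\gamma)\log(1-\gamma)+\gamma$. Then (\ref{eq:rule}) is the rule $N_D^\alpha(\gamma)$, with
\begin{align*}
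\sigma_D^2={}&\gamma\pi_0+\gamma^2\int\log^2(1-x)\,dF(x)-2\gamma\pi_0\big[(1-\gamma)\log(1-\gamma)+\gamma\big]\\
&-\gamma^2\Big(\pi_0+\int\log(1-x)\,dF(x)\Big)^2 .
\end{align*}

\noindent\textbf{Proposition 1.} \textit{For $0<\alpha\le1/2$, the rule $N_g^\alpha(\gamma)$ controls the NSE at level $\alpha$ as $m\to\infty$, uniformly in $F^{(1)}$. In particular, $N_S^\alpha(\gamma)$ and $N_D^\alpha(\gamma)$ do.}
\medskip

The range $\alpha\le1/2$ is implicit in the original statements, since both rules violate (a) otherwise. Condition (b) holds for every $\alpha\in(0,1)$. Both facts are proved in Remark 1 in the Appendix, which also gives the exact limit of the coverage.

\subsection{NSE controlling procedures: estimated variances}

The value of (\ref{eq:sigma}) under the complete null ($\pi_0=1$) is the known constant
\begin{equation}
v=\gamma-2\gamma G(\gamma)+\gamma^2\int_0^1g^2(x)\,dx .
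\label{eq:v}
\end{equation}
For the two estimators above it is positive, and equals
\[
v_S=\frac{\gamma(1-|\gamma-\lambda|)}{1-\lambda},\qquad
v_D=\gamma-2\gamma(1-\gamma)\log(1-\gamma).
\]
In general $\sigma_g^2$ is unknown. Given a function $w\ge0$ with $\int_0^1w(x)\,dx=v$, consider the data-driven rule
\begin{equation}
\hat N^\alpha(\gamma)=mF_m(\gamma)-m\gamma\hat\pi_0-z_\alpha\Big(\sum_{i=1}^m w(p_i)\Big)^{1/2}.
\label{eq:hat}
\end{equation}
The choice $w=vg$ is always available, and uses $v\hat\pi_0$ as the variance term. The choice $w=\gamma(1-2G(\gamma))g+\gamma^2g^2$ gives the variance estimators that de U\~na-\'Alvarez (2023) uses in simulations and applications. For Storey's estimator the two choices coincide. For that of Dalmasso et al. the second one is nonnegative exactly when $G(\gamma)\le1/2$, which includes all $\gamma\le0.8$.

For (\ref{eq:hat}) neither the mixture model nor a moment condition on the alternative is needed. Let $\alpha_n$ be the probability that $\hat N^\alpha(\gamma)>0$ when the rule is applied to $n$ independent uniform p-values, with $\alpha_0=0$.
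\medskip

\noindent\textbf{Proposition 2.} \textit{Let $0<\alpha\le1/2$ and $v>0$. Fix any configuration with $m_0$ true nulls, whose p-values are independent and uniform. The other p-values are arbitrary, and may depend on each other and on the null ones. Then
\[
P\big(\hat N^\alpha(\gamma)>mF_m^1(\gamma)\big)\le\alpha_{m_0},
\]
and $\alpha_n\to\alpha$ as $n\to\infty$. In the model of Section 2.1, $\hat N^\alpha(\gamma)$ controls the NSE at level $\alpha$ as $m\to\infty$.}

\section{Numerical illustrations}

The proof of Proposition 1 replaces $\sigma_g$ by the lower bound $(\pi_0v)^{1/2}$. Table \ref{tab:sd} compares this bound with the values of $\sigma_g$ reported by de U\~na-\'Alvarez (2023, Table 8) for Gaussian alternatives. The loss is below 0.2\% for weak effects, and is not visible at five decimals for strong ones.

\begin{table}[htb]
\centering
\caption{The bound $(\pi_0v)^{1/2}$ and the reported values of $\sigma_g$. Case $\gamma=0.05$, $\lambda=1/2$.}
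\label{tab:sd}
\smallskip
\begin{tabular}{lcccc}
\hline
 & \multicolumn{2}{c}{Storey} & \multicolumn{2}{c}{Dalmasso}\\
 & $\pi_0=0.9$ & $\pi_0=0.8$ & $\pi_0=0.9$ & $\pi_0=0.8$\\
\hline
$(\pi_0v)^{1/2}$ & 0.22249 & 0.20976 & 0.22223 & 0.20952\\
$\sigma_g$, strong effects ($\mu=2$) & 0.22249 & 0.20976 & 0.22223 & 0.20952\\
$\sigma_g$, weak effects ($\mu=1$) & 0.22261 & 0.21003 & 0.22234 & 0.20975\\
\hline
\end{tabular}
\end{table}

For the breast cancer data of Hedenfalk et al. (2001), the same paper reports $m=3170$ and $mF_m(0.05)=606$, with $\hat\pi_0=0.6763$ (Storey) and $\hat\pi_0=0.7177$ (Dalmasso). With $\gamma=\alpha=0.05$ and $w=vg$, rule (\ref{eq:hat}) makes 480 and 473 rejections respectively. These agree with the numbers reported there.

\section{Discussion}

Only two features of the plug-in estimators matter for NSE control: each p-value contributes a nonnegative amount, and a null p-value contributes one on average. A new estimator of this form therefore needs no new proof, only the constant (\ref{eq:v}). The argument also shows that the part of $\sigma_g^2$ due to the alternative is superfluous, since $\pi_0v$ is already enough.

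As in the original results, the null p-values must be independent and uniform, and $\hat\pi_0$ is not truncated at one. We make no claim for dependent null p-values or for truncated estimators.

\section*{Appendix}

The only outside result used for Proposition 1 is the classical CLT: if $X_1,X_2,\ldots$ are iid with mean zero and variance $s^2\in(0,\infty)$, then $\sum_{i=1}^mX_i/(ms^2)^{1/2}$ converges in distribution to the standard normal.
\medskip

\noindent\textbf{Proof to Proposition 1.} The function $h(x)=I(x\le\gamma)-\gamma g(x)$ satisfies $\int_0^1h\,dx=0$ and $\int_0^1h^2\,dx=v$, with $v$ as in (\ref{eq:v}). Put
\[
X_i=(1-H_{0i})h(p_i),\qquad Y_i=H_{0i}\,g(p_i)\ge0 .
\]
Substituting $\int g^k\,dF=\pi_0\int_0^1g^k\,dx+E(Y_1^k)$, $k=1,2$, in (\ref{eq:sigma}) gives
\begin{equation}
\sigma_g^2=\pi_0v+\gamma^2\,\mathrm{Var}(Y_1)\ \ge\ \pi_0v .
\label{eq:var}
\end{equation}
Since $z_\alpha\ge0$, it follows that
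\begin{equation}
N_g^\alpha(\gamma)-mF_m^1(\gamma)
=\sum_{i=1}^mX_i-\gamma\sum_{i=1}^mY_i-z_\alpha(m\sigma_g^2)^{1/2}
\ \le\ \sum_{i=1}^mX_i-z_\alpha(m\pi_0v)^{1/2}.
\label{eq:key}
\end{equation}
The $X_i$ are iid with mean zero and variance $\pi_0v$, and their law does not involve $F^{(1)}$. By the CLT, the right-hand side is nonpositive with probability tending to $1-\alpha$; if $\pi_0v=0$, it vanishes almost surely. This proves (b), and (a) holds because $g\ge0$ and $z_\alpha\ge0$. \hfill$\square$
\medskip

\noindent\textbf{Remark 1.} Relation (\ref{eq:var}) and the equality in (\ref{eq:key}) hold for every $\alpha\in(0,1)$, and they give the exact limit of the coverage. If $Y_1=0$ almost surely, the inequality in (\ref{eq:key}) is an equality, so the limit is $1-\alpha$ (or $1$, if $\pi_0v=0$). Otherwise, by the law of large numbers,
\[
m^{-1}\big(N_g^\alpha(\gamma)-mF_m^1(\gamma)\big)\to-\gamma E(Y_1)<0\quad\text{almost surely},
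\]
so the limit is $1$. Thus (b) holds at all levels. The two limits are also noted in the original proofs.

Condition (a) fails for $N_S^\alpha(\gamma)$ and $N_D^\alpha(\gamma)$ if $\alpha>1/2$ and $\pi_0>0$, the only exception being the trivial choice $\lambda=0$. Indeed, with positive probability all the p-values are so small that $m\gamma\hat\pi_0\le1$. On that event $N_g^\alpha(\gamma)\ge mF_m(\gamma)-1+|z_\alpha|(m\pi_0v)^{1/2}$, which exceeds $mF_m(\gamma)+1$ for large $m$.
\medskip

\noindent\textbf{Remark 2.} A normal approximation cannot be avoided. For $\pi_0=1$ and $\lambda=\gamma$, the event $\{N_S^\alpha(\gamma)\le mF_m^1(\gamma)\}$ is
\[
\big\{mF_m(\gamma)\le m\gamma+z_\alpha(m\gamma(1-\gamma))^{1/2}\big\},
\]
where $mF_m(\gamma)$ is $B(m,\gamma)$. Proposition 1 therefore contains a one-sided form of the de Moivre--Laplace theorem. More generally, when all the non-null p-values are zero, (\ref{eq:key}) is an equality for both estimators, so nothing is lost in the worst case.
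\medskip

\noindent\textbf{Proof to Proposition 2.} Let $\mathcal H$ be the set of indices of the true nulls. Drop from (\ref{eq:hat}) the nonnegative terms $g(p_i)$ and $w(p_i)$ with $i\notin\mathcal H$. This gives
\[
\hat N^\alpha(\gamma)-mF_m^1(\gamma)\ \le\ \sum_{i\in\mathcal H}h(p_i)-z_\alpha\Big(\sum_{i\in\mathcal H}w(p_i)\Big)^{1/2}.
\]
The right-hand side is rule (\ref{eq:hat}) applied to the $m_0$ null p-values alone, so it is positive with probability $\alpha_{m_0}$.

For independent uniform $U_1,U_2,\ldots$, the CLT shows that $(nv)^{-1/2}\sum_{i=1}^nh(U_i)$ is asymptotically standard normal. By the law of large numbers, $(nv)^{-1}\sum_{i=1}^nw(U_i)\to1$. Slutsky's lemma then gives $\alpha_n\to\alpha$.

In the model of Section 2.1, conditioning on the configuration bounds the non-coverage by $E(\alpha_{m_0})$. This is zero if $\pi_0=0$. If $\pi_0>0$, then $m_0\to\infty$ almost surely, and $E(\alpha_{m_0})\to\alpha$ by bounded convergence. Condition (a) holds as before. \hfill$\square$

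\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \textit{Journal of the Royal Statistical Society, Series B} \textbf{57}, 289--300.
\item Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \textit{Journal of Machine Learning Research} \textbf{10}, 2837--2871.
\item Carvajal-Rodr\'iguez, A., de U\~na-\'Alvarez, J. and Rol\'an-Alvarez, E. (2009). A new multitest correction (SGoF) that increases its statistical power when increasing the number of tests. \textit{BMC Bioinformatics} \textbf{10}, 209.
\item Dalmasso, C., Bro\"et, P. and Moreau, T. (2005). A simple procedure for estimating the false discovery rate. \textit{Bioinformatics} \textbf{21}, 660--668.
\item de U\~na-\'Alvarez, J. (2023). Controlling the number of significant effects in multiple testing. arXiv:2311.00885.
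\item Ebadi, A., Luo, D., Freestone, J., Noble, W. S. and Keich, U. (2023). Bounding the FDP in competition-based control of the FDR. arXiv:2302.11837.
\item Finner, H., Dickhaus, T. and Roters, M. (2009). On the false discovery rate and an asymptotically optimal rejection curve. \textit{Annals of Statistics} \textbf{37}, 596--618.
\item Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. \textit{Annals of Statistics} \textbf{32}, 1035--1061.
\item Hedenfalk, I. et al. (2001). Gene-expression profiles in hereditary breast cancer. \textit{New England Journal of Medicine} \textbf{344}, 539--548.
\item Hemerik, J., Solari, A. and Goeman, J. J. (2024). Flexible control of the median of the false discovery proportion. \textit{Biometrika} \textbf{111}, 1129--1150.
\item Meah, I. and D\"ohler, S. (2023). Improved null proportion estimators for multiple discrete tests with plug-in FDR control. arXiv:2307.13557.
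\item Storey, J. D. (2002). A direct approach to false discovery rates. \textit{Journal of the Royal Statistical Society, Series B} \textbf{64}, 479--498.
\end{list}

\end{document}
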